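# A Sharp Tractability Threshold for Power Flow in Direct Current Networks with Voltage Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power flow (PF) solvers for direct current (DC) networks have guarantees when constant-power demand or constant-power generation is small. This work determines how small they must be when the solution is sought within voltage limits. We consider possibly meshed networks with constant-conductance, constant-current, and constant-power (ZIP) loads and constant-power generators. The voltage band $[a,b]$ satisfies $b\le 4a/3$ and contains all fixed voltages. Per-bus demand and excess generation are measured against the smallest eigenvalue of the conductance matrix. An explicit hyperbola divides the plane of these two indices. Strictly below it, the band holds at most one solution, that solution minimizes the energy function over the band, and the PF task is solvable to any given accuracy in polynomial time. At every point strictly above it, some networks have exponentially many solutions in the band, and deciding whether a solution exists there is NP-hard. For a $\pm5\%$ band, the demand condition of Taheri and Kekatos can thus be relaxed by the factor $365/76\approx4.80$ under arbitrary generation, and by no larger factor.

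## I. Introduction

A DC feeder with solar panels and electronic loads has constant-power injections of both signs. Its operator needs a PF solution that respects the voltage limits, or an assurance that there is none. It is therefore useful to know from the network data alone when this task can be carried out reliably.

Without voltage limits, much is known. Sufficient conditions for solvability appear in [2], [3], and [4] gives an algorithm that decides feasibility. For constant-power injections of any sign, [5], [6] characterize the feasible demands. They also show that each has exactly one voltage semi-stable solution, which dominates all others. That solution may exceed an upper limit, however, while another one complies with all limits.

For networks with ZIP loads, Taheri and Kekatos [1] analyze three solvers. Their monotone iteration, which builds on [7], requires generation at each bus to be offset by local loads. Their Z-bus analysis bounds both generation and demand. Their energy function, which follows [8], is convex at all solutions within limits if every constant-power demand is at most $\lambda a^2$ [1, Lemma 5]. Here $\lambda$ is the smallest eigenvalue of the conductance matrix and $a$ is the lower voltage limit. These conditions are only sufficient.

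Voltage limits are also treated in [9]. There, a maximizer of a convex program solves the PF equations if it meets the limits strictly, and uniqueness is tested through a nonconvex polynomial program. A recent Jacobian test based on line losses needs the voltage profile [10]. On the negative side, feasibility is NP-hard for AC networks [11], [12]. Those reductions rely on phase angles, and they do not come with a matching condition for tractability.

This work locates the point where guarantees of the kind given in [1] must end. For bands with $b\le4a/3$ that contain the fixed voltages, it makes three contributions:

*c1)* Section III proves that below an explicit curve in the demand–generation plane, the band holds at most one solution. This region contains both the generation condition of [1, Th. 2] and the demand condition of [1, Lemma 5].

*c2)* Section IV shows that below the curve, a projected variant of the Z-bus method finds this solution whenever it exists. Its linear rate does not depend on the size or conditioning of the network.

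*c3)* Section V shows that at every point above the curve, uniqueness fails for some networks and the task is NP-hard. Unless P = NP, no polynomial-time solver can cover any such point.

Section VI evaluates the threshold for standard bands.

*Notation:* Vectors and matrices are boldface, and $\operatorname{dg}(\mathbf x)$ is the diagonal matrix built from $\mathbf x$. We write $[x]_+:=\max\{x,0\}$ and $\|\mathbf x\|_{\mathbf M}^2:=\mathbf x^\top\mathbf M\mathbf x$. The symbols $\succ$ and $\succeq$ refer to the positive semidefinite order.

## II. System Model and Threshold

Consider a connected network with line conductances $g_{nm}=g_{mn}\ge0$, where $g_{nn}=0$. Its buses form a nonempty set $\mathcal V$ with fixed voltages and a set $\mathcal P$ of $P$ other buses. Bus $n\in\mathcal P$ hosts a conductance load $g_n^o\ge0$, a current load $i_n^o\ge0$, and a constant power $p_n$, which is negative for generation. Let $p_n^\pm:=[\pm p_n]_+$.

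The current mismatch at $n\in\mathcal P$ is
$$r_n(\mathbf v):=\sum_{m\in\mathcal V\cup\mathcal P}g_{nm}(v_n-v_m)+g_n^ov_n+i_n^o+\frac{p_n}{v_n},\tag{1}$$
and a PF solution is a zero of $\mathbf r$. In matrix form, $\mathbf r(\mathbf v)=\mathbf G\mathbf v-\mathbf k+\operatorname{dg}(\mathbf v)^{-1}\mathbf p$, where
$$G_{nn}=g_n^o+\sum_mg_{nm},\qquad G_{nm}=-g_{nm},\qquad k_n=\sum_{m\in\mathcal V}g_{nm}v_m-i_n^o .$$
Connectivity gives $\mathbf G\succ\mathbf 0$, and $\lambda$ denotes its smallest eigenvalue. The mismatch is the gradient of
$$E(\mathbf v):=\tfrac12\mathbf v^\top\mathbf G\mathbf v-\mathbf k^\top\mathbf v+\sum_{n\in\mathcal P}p_n\log v_n ,$$
which is the energy function used in [1], rescaled and written in voltages.

Solutions are sought in the band $\mathcal B:=[a,b]^P$. **Throughout, $\kappa:=b/a-1$ lies in $(0,1/3]$, and the fixed voltages lie in $[a,b]$.** This covers symmetric bands up to $\pm14\%$. After dividing voltages and currents by $a$ and powers by $a^2$, we take $a=1$ and $b=1+\kappa$.

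**Definition 1.** Given rational data and a rational $\varepsilon>0$, the *band PF task* is to return $\mathbf v\in\mathcal B$ with $\|\mathbf r(\mathbf v)\|_\infty\le\varepsilon$, or to declare correctly that $\mathcal B$ contains no PF solution.

Define the *excess generation* at bus $n$ as
$$e_n:=[-p_n-b\,i_n^o-b^2g_n^o]_+ .$$
On a bus without current or conductance loads, $e_n=p_n^-$.

**Definition 2.** For $\alpha,\gamma\in(0,\infty)$, the class $\mathcal I(\alpha,\gamma)$ consists of all networks with $p_n^+\le\alpha\lambda$ and $e_n\le\gamma\lambda$ for every $n\in\mathcal P$.

The demand condition of [1, Lemma 5] corresponds to $\alpha=1$. The generation condition of [1, Th. 2] reads $e_n=0$ for all $n$. We will show that the behavior of $\mathcal I(\alpha,\gamma)$ is decided by the sign of
$$\boxed{\ \Psi(\alpha,\gamma):=\frac1{[\alpha-\kappa]_+}+\frac{1+\kappa}{\gamma}-\frac{2\kappa}{1-\kappa^2}\ }\tag{2}$$
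with $1/0:=\infty$. Points with $\Psi>0$ are *below the threshold*, and points with $\Psi<0$ are *above* it.

## III. Uniqueness Below the Threshold

The Hessian of $E$ is $\mathbf G-\operatorname{dg}(\{p_n/v_n^2\})$. Bounding its two terms separately gives the demand condition of [1]. At a solution, though, the injections are tied to voltage differences, and these cannot exceed $\kappa$.

To use this fact, fix $s\in[0,2\kappa/b]$ and define for $t\in[1,b]$
$$f(t):=2-t,\qquad h(t):=1-\kappa+s(b-t),\qquad \chi(t):=\frac{f(t)-sh(t)}{2f(t)^2}.$$
Since $s\le1/2$ and $f(t)=1-\kappa+(b-t)$, these functions satisfy
$$\tfrac23\le1-\kappa\le h\le f\le1,\qquad 0\le\chi\le\tfrac34 .\tag{3}$$
Define also
$$\mu_s:=\frac{s}{1-\kappa+s\kappa},\qquad \nu_s:=\frac{2\kappa-sb}{b^2(1-\kappa)},\qquad \mathbf D_s:=\operatorname{dg}(\{\mu_sp_n^++\nu_se_n\}).$$
All positive results rest on the next inequality. The proofs for this section are in Appendix A.

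**Lemma 1.** *Let $\mathbf v^*\in\mathcal B$ be a PF solution and let $\mathbf v\in\mathcal B$. Put $\mathbf w:=(\mathbf v+\mathbf v^*)/2$ and $q_n:=p_n/(v_nv_n^*)$. For every $\mathbf x\in\mathbb R^P$, with $z_n:=x_nh(w_n)/f(w_n)$,*
$$\mathbf x^\top(\mathbf G-\operatorname{dg}(\mathbf q))\mathbf x+\sum_{n\in\mathcal P}\chi(w_n)r_n(\mathbf v)x_n^2\ \ge\ \mathbf z^\top(\mathbf G-\mathbf D_s)\mathbf z .\tag{4}$$

The proof subtracts two instances of the classical ground-state identity; see, e.g., [13]. Passing to the midpoint of two states is a standard device for quadratic systems [14]. The functions $f$ and $h$ are chosen so that (4) is tight on the limiting network of Section V.

**Theorem 1.** *If $\mathbf G\succ\mathbf D_s$ for some $s\in[0,2\kappa/b]$, then $\mathcal B$ contains at most one PF solution, and $\nabla^2E$ is positive definite at that solution.*

This condition involves only the data, and it accounts for where the injections are located. It holds for every network below the threshold.

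**Lemma 2.** *If $\Psi(\alpha,\gamma)>0$, there are $s\in(0,2\kappa/b)$ and $\sigma\in(0,1)$, depending only on $(\kappa,\alpha,\gamma)$, such that every network in $\mathcal I(\alpha,\gamma)$ satisfies*
$$\mathbf D_s\preceq(1-\sigma)\mathbf G .\tag{5}$$

## IV. Solvers Below the Threshold

Condition (5) does not make $E$ convex on $\mathcal B$. Nonetheless, Lemma 1 supplies a descent direction at every point other than the solution. Let $\mathbf M:=\mathbf G+\operatorname{dg}(\mathbf p^-)$ and consider
$$\mathbf v^{t+1}:=\arg\min_{\mathbf u\in\mathcal B}\ \mathbf r(\mathbf v^t)^\top(\mathbf u-\mathbf v^t)+\tfrac12\|\mathbf u-\mathbf v^t\|_{\mathbf M}^2 .\tag{6}$$
Without constant-power generators, this is the Z-bus update followed by a projection onto the band. The next three results are proved in Appendix B.

**Theorem 2.** *Suppose (5) holds with $s\in(0,2\kappa/b]$ and $\sigma\in(0,1)$, and $\mathcal B$ contains a PF solution $\mathbf v^*$. Then $\mathbf v^*$ is the unique minimizer of $E$ over $\mathcal B$. From every $\mathbf v^0\in\mathcal B$, the iterates (6) satisfy*
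$$\|\mathbf v^t-\mathbf v^*\|_{\mathbf M}^2\le\frac{(1-\varrho)^t}{\varrho}\,\|\mathbf v^0-\mathbf v^*\|_{\mathbf M}^2,\qquad\varrho:=\Big(\frac{\sigma\mu_s}{16}\Big)^2 .$$

**Corollary 1.** *Fix a rational $b$ and a pair $(\alpha,\gamma)$ with $\Psi(\alpha,\gamma)>0$. On $\mathcal I(\alpha,\gamma)$, the band PF task is solvable in time polynomial in the binary length of the data and of $\varepsilon$.*

The monotone method of [1] extends as well. It acts on squared voltages $u_n=v_n^2$ through the mapping $F_n(\mathbf u):=u_n-v_nr_n(\mathbf v)/G_{nn}$. A condition for $\mathbf F$ to be order-preserving is given in [1, Th. 1].

**Corollary 2.** *Suppose the condition of Theorem 1 holds, $\mathbf F$ is order-preserving on $[1,b^2]^P$, and $\mathcal B$ contains a PF solution. Then the entrywise clipped iterates $\mathbf u^{t+1}:=\min\{b^2\mathbf 1,\mathbf F(\mathbf u^t)\}$, started at $b^2\mathbf 1$, converge to its squared voltages.*

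## V. Hardness Above the Threshold

The main result is that these guarantees fail as soon as $\Psi$ turns negative.

**Theorem 3.** *Fix rationals $b\in(1,4/3]$ and $v_0\in[1,b]$, and a pair $(\alpha,\gamma)$ with $\Psi(\alpha,\gamma)<0$. Within $\mathcal I(\alpha,\gamma)$:*

*i) For every $J\ge1$, some network with $O(J)$ buses has exactly $2^J$ PF solutions in $\mathcal B$. At most one of them is a local minimum of $E$.*

*ii) Some network has PF solutions in $\mathcal B$, but none of them dominates all the others entrywise.*

*iii) For some constant $\varepsilon_0>0$, it is NP-hard to distinguish networks having a PF solution in $\mathcal B$ from networks with $\|\mathbf r(\mathbf v)\|_\infty>\varepsilon_0$ for all $\mathbf v\in\mathcal B$.*

*All three claims hold for networks with a single constant-voltage bus held at $v_0$, only constant-power injections, bounded degrees, and parameters from a fixed finite set of rationals.*

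By iii), the band PF task is strongly NP-hard even at a fixed tolerance. The constants depend only on $(b,v_0,\alpha,\gamma)$. Claim ii) says that the high-voltage solution of [1, Def. 1] need not exist. This agrees with [6], because the dominant solution found there leaves the band.

As in [12], the reduction encodes Boolean variables by subnetworks with two operating modes. The difficulty here is to build them arbitrarily close to the threshold. In the rest of this section, networks have one constant-voltage bus $0$ and $g_n^o=i_n^o=0$. Define
$$\mathbf C:=\operatorname{dg}(\{p_n^+/\alpha+p_n^-/\gamma\}).$$

**Lemma 3.** *Under the hypotheses of Theorem 3, there is a path network $0$–$1$–$2$–$3$, called a switch, with rational data, $\mathbf G\succ\mathbf C$, and $p_n\le G_{nn}/2$ for all $n$. There are also rationals $1<\xi_0<\xi_1<b$ and $\eta_0>0$ with the following properties. Let $\Delta:=\xi_1-\xi_0$ and $I_j:=[\xi_j-\Delta/12,\ \xi_j+\Delta/12]\cap[1,b]$.*

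*s1) The switch has exactly two PF solutions in $\mathcal B$, and $\nabla^2E$ has a negative eigenvalue at one of them.*

*s2) Every $\mathbf v\in\mathcal B$ with $\|\mathbf r(\mathbf v)\|_\infty\le\eta_0$ has $v_2\in I_0\cup I_1$.*

*s3) For $j=0,1$, there is a continuous map $\mathbf v^{(j)}:[-\eta_0,\eta_0]\to\mathcal B$ with $\mathbf r(\mathbf v^{(j)}(\iota))=(0,\iota,0)^\top$ and $v_2^{(j)}(\iota)\in I_j$.*

The next lemma converts a matrix inequality into the per-bus bounds of Definition 2.

**Lemma 4.** *Suppose $\mathbf G\succeq\mathbf C+\mathbf I/K$ for some $K>0$, and $p_n\le G_{nn}/2$ for all $n$. Split each bus $n\in\mathcal P$ into $N_n:=\lfloor KC_{nn}\rfloor+1$ copies, each with power $p_n/N_n$. Join every copy of $n$ to every copy of $m$ by the conductance $g_{nm}/(N_nN_m)$, where $N_0:=1$.*

*The split network belongs to $\mathcal I(\alpha,\gamma)$. Its solutions in the band are exactly the original solutions in the band, repeated over the copies. If a state of the split network lies in the band and has mismatch $\hat{\mathbf r}$, then its averages $\bar{\mathbf v}$ over copies satisfy $\|\mathbf r(\bar{\mathbf v})\|_\infty\le(\max_nN_n)\|\hat{\mathbf r}\|_\infty$.*

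Both lemmas and Theorem 3 are proved in Appendix C.

## VI. The Threshold for Standard Bands

The hyperbola $\Psi=0$ has the asymptotes
$$\alpha_\infty=\frac{1+\kappa^2}{2\kappa},\qquad\gamma_\infty=\frac{(1+\kappa)(1-\kappa^2)}{2\kappa}.$$
If $\alpha\le\alpha_\infty$, then $\Psi>0$ for every $\gamma$. If $\alpha>\alpha_\infty$, then $\Psi<0$ for large $\gamma$. In the original units, the bound $p_n\le\lambda a^2$ of [1, Lemma 5] can therefore be replaced by
$$p_n\le\frac{a\,[a^2+(b-a)^2]}{2(b-a)}\,\lambda ,$$
and by Theorem 3 i), no larger coefficient is valid. In the same way, $e_n\le\gamma_\infty\lambda a^2$ is the sharp generation bound for uniqueness under arbitrary demand. Table I evaluates these formulas.

**Table I. Threshold values, rounded**

| | Demand index, any generation | Generation index, any demand | Point with $\alpha=\gamma$ |
|---|---|---|---|
| Conditions of [1] | 1 | 0 | – |
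| Threshold, $\pm10\%$ band | 2.36 | 2.61 | 4.86 |
| Threshold, $\pm5\%$ band | 4.80 | 5.19 | 9.94 |
| Threshold, $\pm2\%$ band | 12.27 | 12.73 | 24.98 |

Unlike the Z-bus condition of [1], the condition $\Psi>0$ does not certify that a solution exists. That question is answered, in the sense of Definition 1, by running (6).

## VII. Conclusions

For voltage bands with $b\le4a/3$ that contain the fixed voltages, a single hyperbola governs both uniqueness and complexity of the DC PF task. Below it, the band holds at most one solution, and energy minimization approximates that solution in polynomial time. Above it, the band may hold exponentially many solutions, and the task is NP-hard. The threshold is a worst-case statement over $\mathcal I(\alpha,\gamma)$, so a particular network above it may still pass the test of Theorem 1. The hard instances are meshed. Radial networks, wider bands, and points exactly on the curve are not settled here.

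## Appendix A

Extend voltage vectors to $\mathcal V$ by the fixed voltages, and extend $\mathbf x,\mathbf y,\mathbf z$ by zero. For $\boldsymbol\phi$ defined on all buses, let $(L\boldsymbol\phi)_n:=\sum_mg_{nm}(\phi_n-\phi_m)$. On each line,
$$(\phi_ny_n-\phi_my_m)^2=\phi_n\phi_m(y_n-y_m)^2+(\phi_n-\phi_m)(\phi_ny_n^2-\phi_my_m^2).$$
Summing over lines gives the ground-state identity: if $x_n=\phi_ny_n$ for all $n$, then
$$\mathbf x^\top\mathbf G\mathbf x=\sum_{\{n,m\}}g_{nm}\phi_n\phi_m(y_n-y_m)^2+\sum_{n\in\mathcal P}y_n^2\phi_n\big[(L\boldsymbol\phi)_n+g_n^o\phi_n\big].\tag{7}$$

*Proof of Lemma 1.* Write $f_n:=f(w_n)$, $h_n:=h(w_n)$, and $y_n:=x_n/f_n$, so that $z_n=h_ny_n$. Since $f$ and $h$ are affine, $L\mathbf f=-L\mathbf w$ and $L\mathbf h=-sL\mathbf w$. Apply (7) with $\boldsymbol\phi=\mathbf f$ and with $\boldsymbol\phi=\mathbf h$, and subtract. Because $0<h_n\le f_n$ on all buses,
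$$\mathbf x^\top\mathbf G\mathbf x-\mathbf z^\top\mathbf G\mathbf z\ge-\sum_{n\in\mathcal P}y_n^2(f_n-sh_n)(L\mathbf w)_n .$$
Averaging (1) at $\mathbf v$ and $\mathbf v^*$ gives
$$-(L\mathbf w)_n=q_nw_n+g_n^ow_n+i_n^o-\tfrac12r_n(\mathbf v).$$
Define
$$T(t):=f(t)^2-t\,[f(t)-sh(t)]=2(1-t)f(t)+s\,t\,h(t).$$
The left side of (4) is then at least
$$\mathbf z^\top\mathbf G\mathbf z+\sum_{n\in\mathcal P}y_n^2\big[(f_n-sh_n)(g_n^ow_n+i_n^o)-q_nT(w_n)\big].$$
It therefore suffices to prove, for every $n\in\mathcal P$, that
$$q_nT(w_n)\le(\mu_sp_n^++\nu_se_n)h_n^2+(f_n-sh_n)(g_n^ow_n+i_n^o).\tag{8}$$

*Case $p_n\ge0$.* Since $\mu_sh(1)=s$ and $h(t)=h(1)-s(t-1)$, we have $\mu_sh(t)-st=-s(1+\mu_s)(t-1)$. Hence
$$\mu_sh(t)^2-T(t)=(t-1)\big[2f(t)-s(1+\mu_s)h(t)\big]\ge0,$$
where we used $s\le1/2$, $\mu_s\le3/4$, and $h\le f$. As $0\le q_n\le p_n$, inequality (8) follows.

*Case $p_n<0$.* Expanding gives $T(t)=4-At+(2-s^2)t^2$ with $A:=6-s(h(1)+s)\le6$. Thus $T$ is convex. Moreover,
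$$T(b)=-\nu_sb^2(1-\kappa)^2,\qquad T'(b)=\frac{2T(b)}b+A-\frac8b\le\frac{2T(b)}b ,$$
where the last step uses $b\le4/3$. For $t\le b$, convexity now gives
$$T(t)\ge T(b)+T'(b)(t-b)\ge T(b)\,\frac{2t-b}{b}.$$
From $(b-v_n)(b-v_n^*)\ge0$ we get $b(2w_n-b)\le v_nv_n^*$. Therefore $-T(w_n)\le\nu_s(1-\kappa)^2v_nv_n^*$. Using $|p_n|\le e_n+b^2(g_n^o+i_n^o)$ and (3),
$$q_nT(w_n)\le\nu_s(1-\kappa)^2|p_n|\le\nu_se_nh_n^2+(1-\kappa)(2\kappa-sb)(g_n^o+i_n^o).$$
Finally, $(1-\kappa)(2\kappa-sb)\le(1-\kappa)(1-s)\le f_n-sh_n$ and $w_n\ge1$. This proves (8). ∎

*Proof of Theorem 1.* Let $\mathbf v^*\in\mathcal B$ be a solution, let $\mathbf v\in\mathcal B$, and put $\boldsymbol\delta:=\mathbf v-\mathbf v^*$. From (1),
$$\mathbf r(\mathbf v)=\mathbf r(\mathbf v)-\mathbf r(\mathbf v^*)=(\mathbf G-\operatorname{dg}(\mathbf q))\boldsymbol\delta .\tag{9}$$
If $\mathbf v$ is also a solution, (4) shows that $\mathbf G-\operatorname{dg}(\mathbf q)\succ\mathbf 0$, so $\boldsymbol\delta=\mathbf 0$. For $\mathbf v=\mathbf v^*$, this matrix is $\nabla^2E(\mathbf v^*)$. ∎

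*Proof of Lemma 2.* Let $R:=2\kappa/(1-\kappa^2)$. Since $\Psi>0$, there is a $t$ with
$$\max\{0,\ R-b/\gamma\}<t<\min\{R,\ 1/[\alpha-\kappa]_+\}.$$
Put $s:=(1-\kappa)t\in(0,2\kappa/b)$. The bound $t[\alpha-\kappa]_+<1$ gives $\alpha\mu_s<1$. Since $\nu_s=(R-t)/b$, the bound $R-t<b/\gamma$ gives $\gamma\nu_s<1$. Set $1-\sigma:=\max\{\alpha\mu_s,\gamma\nu_s\}$. At most one of $p_n^+$ and $e_n$ is nonzero, so $\mathbf D_s\preceq(1-\sigma)\lambda\mathbf I\preceq(1-\sigma)\mathbf G$. ∎

## Appendix B

For $\mathbf v\in\mathcal B$, let $\boldsymbol\delta:=\mathbf v-\mathbf v^*$, $\chi_n:=\chi(w_n)$, and $\zeta_n:=(1+\chi_n\delta_n)\delta_n$. Both $\boldsymbol\delta$ and $\boldsymbol\zeta$ vanish on $\mathcal V$. As $|\delta_n|\le1/3$, the factor $1+\chi_n\delta_n$ lies in $[3/4,5/4]$. Taking $\mathbf x=\boldsymbol\delta$ in (4) and using (9) gives
$$\mathbf r(\mathbf v)^\top\boldsymbol\zeta\ge\mathbf z^\top(\mathbf G-\mathbf D_s)\mathbf z,\qquad|z_n|\ge\tfrac23|\delta_n| .\tag{10}$$

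*Proof of Theorem 2.* We construct a descent direction, bound its norm, and compare it with the step (6).

*Step 1.* By (5), $\mathbf G-\mathbf D_s\succeq\sigma\mathbf G\succeq\sigma\mathbf D_s$. With $\theta:=4\sigma\mu_s/9\le1/3$, inequality (10) gives
$$\mathbf r(\mathbf v)^\top\boldsymbol\zeta\ge\theta\sum_np_n^+\delta_n^2 .$$
From (9) and $1\le v_nv_n^*\le16/9$,
$$\mathbf r(\mathbf v)^\top\boldsymbol\delta\ge\tfrac9{16}\|\boldsymbol\delta\|_{\mathbf M}^2-\sum_np_n^+\delta_n^2 .$$
Hence $\mathbf d:=\boldsymbol\zeta+\theta\boldsymbol\delta$ satisfies
$$\mathbf r(\mathbf v)^\top\mathbf d\ge\tfrac14\sigma\mu_s\|\boldsymbol\delta\|_{\mathbf M}^2 .\tag{11}$$

*Step 2.* Let $S_n:=\sum_mg_{nm}(v_n^*-v_m^*)^2$ and $\phi_n:=1-(v_n^*-1)^2\in[8/9,1]$. For $n\in\mathcal P$, the PF equation gives $(L\mathbf v^*)_n\le p_n^-$. Therefore
$$(L\boldsymbol\phi)_n=S_n-2(v_n^*-1)(L\mathbf v^*)_n\ge S_n-\tfrac23p_n^- .$$
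Identity (7) with $y_n=\delta_n/\phi_n$ yields $\boldsymbol\delta^\top\mathbf G\boldsymbol\delta\ge\sum_n\delta_n^2(S_n-\frac34p_n^-)$, and so
$$\sum_n\delta_n^2S_n\le\|\boldsymbol\delta\|_{\mathbf M}^2 .\tag{12}$$

The two terms of $\chi'=(f-sh)/f^3-(1-s^2)/(2f^2)$ have opposite signs, so $|\chi'|\le9/4$ by (3). On every line,
$$\zeta_n-\zeta_m=(\delta_n-\delta_m)\big[1+\chi_m(\delta_n+\delta_m)\big]+\delta_n^2(\chi_n-\chi_m).$$
Since $\mathbf w=\mathbf v^*+\boldsymbol\delta/2$, it follows that
$$|\zeta_n-\zeta_m|\le\big(\tfrac32+\tfrac18\big)|\delta_n-\delta_m|+\tfrac34|\delta_n|\,|v_n^*-v_m^*| .$$
Thus $(\zeta_n-\zeta_m)^2\le8(\delta_n-\delta_m)^2+2\delta_n^2(v_n^*-v_m^*)^2$. Sum this over lines with weights $g_{nm}$, and use $\zeta_n^2\le8\delta_n^2$ for the terms of $\|\boldsymbol\zeta\|_{\mathbf M}^2$ weighted by $g_n^o+p_n^-$. With (12), this gives $\|\boldsymbol\zeta\|_{\mathbf M}^2\le10\|\boldsymbol\delta\|_{\mathbf M}^2$. Hence $\|\mathbf d\|_{\mathbf M}\le4\|\boldsymbol\delta\|_{\mathbf M}$.

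*Step 3.* Let $\tau:=\sigma\mu_s/64$. Each entry of $\mathbf v-\tau\mathbf d$ lies between $v_n$ and $v_n^*$, so this point is feasible in (6). On $\mathcal B$ we have $\nabla^2E\preceq\mathbf M$. By (11) and Step 2, the successor $\mathbf v^+$ of $\mathbf v$ satisfies
$$E(\mathbf v^+)-E(\mathbf v)\le\big(-\tfrac14\tau\sigma\mu_s+8\tau^2\big)\|\boldsymbol\delta\|_{\mathbf M}^2=-\tfrac\varrho2\|\boldsymbol\delta\|_{\mathbf M}^2 .\tag{13}$$
Applied at a minimizer of $E$ over $\mathcal B$, this shows that the minimizer is $\mathbf v^*$. Consequently, for all $\mathbf v\in\mathcal B$,
$$\tfrac\varrho2\|\boldsymbol\delta\|_{\mathbf M}^2\le E(\mathbf v)-E(\mathbf v^*)\le\tfrac12\|\boldsymbol\delta\|_{\mathbf M}^2 ,\tag{14}$$
where the upper bound uses $\nabla E(\mathbf v^*)=\mathbf 0$. By (13) and (14), each step multiplies $E(\mathbf v)-E(\mathbf v^*)$ by at most $1-\varrho$. Applying (14) at steps $0$ and $t$ completes the proof. ∎

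*Proof of Corollary 1.* By Lemma 2, $\varrho$ is a constant. Each step (6) is a convex quadratic program with rational data, and such programs are solvable exactly in polynomial time [15]. After each step, round every voltage to the grid $1+\kappa2^{-B}\{0,\dots,2^B\}$. This changes $E$ by at most $\omega:=2^{-B}\max_{\mathcal B}\|\mathbf r\|_1$.

If a solution exists, the energy gap after $t$ steps is at most $(1-\varrho)^t$ times the initial gap, plus $\omega/\varrho$. The initial gap, $1/\lambda$, $\max_{\mathcal B}\|\mathbf r\|_1$, and the Lipschitz constant of $\mathbf r$ on $\mathcal B$ are all at most exponential in a polynomial of the input length. By (14), polynomially large $t$ and $B$ therefore ensure $\|\mathbf r(\mathbf v^t)\|_\infty\le\varepsilon$. Return $\mathbf v^t$ if it passes this test, and otherwise declare that no solution exists. ∎

*Proof of Corollary 2.* Let $u_n^*:=(v_n^*)^2$. Induction gives $\mathbf u^*\le\mathbf u^{t+1}\le\mathbf u^t$. The limit $\mathbf u$ satisfies $\mathbf u\le\mathbf F(\mathbf u)$, so its voltages obey $\mathbf r(\mathbf v)\le\mathbf 0$ and $\boldsymbol\delta\ge\mathbf 0$. The left side of (10) is then nonpositive, which forces $\mathbf z=\mathbf 0$ and $\boldsymbol\delta=\mathbf 0$. ∎

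## Appendix C

The hypothesis $\Psi<0$ implies $\alpha>\alpha_\infty>1$ and $\gamma>\gamma_\infty>1$. In particular, $C_{nn}\le|p_n|$.

*Proof of Lemma 3.* We first design buses 2 and 3 with $v_1$ held fixed, and then let bus 1 regulate itself.

*Step 1.* For a rational $\tau\in(0,\kappa/3)$, hold $v_1$ at $V:=b-\tau$. Set $g_{23}:=1$ and $p_3:=\kappa-3\tau$, and write $g:=g_{12}$.

The equation $r_3=0$ reads $v_2=v_3+p_3/v_3$. For $v_3\ge1$, it is equivalent to $v_2\ge1+p_3$ and $v_3=\ell(v_2)$, where
$$\ell(x):=\tfrac12\big(x+\sqrt{x^2-4p_3}\big)$$
is positive and concave. Substitution gives $v_2r_2=\Phi(v_2)+p_2$, with
$$\Phi(x):=g\,x(x-V)+p_3+\frac{p_3^2}{\ell(x)^2}.$$
This function is strictly convex when $g>0$.

For $j=0,1$, put $\ell_j:=1+(j+1)\tau$ and $\xi_j:=\ell_j+p_3/\ell_j$. Then $1<\ell_j<\xi_j<V$ and $\xi_0<\xi_1$. Choose
$$g:=\frac{p_3^2(\ell_0^{-2}-\ell_1^{-2})}{(\xi_1-\xi_0)(\xi_0+\xi_1-V)}>0,\qquad p_2:=-\Phi(\xi_0).$$
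These numbers are rational, and $\Phi(\xi_0)=\Phi(\xi_1)$. By strict convexity, $(v_2,v_3)=(\xi_j,\ell_j)$ are the only zeros of $(r_2,r_3)$ in $[1,b]^2$, and $\Phi'(\xi_0)<0<\Phi'(\xi_1)$. The Jacobian of $(r_2,r_3)$ at these zeros has determinant
$$(1-p_3/\ell_j^2)\,\Phi'(\xi_j)/\xi_j ,$$
which is negative for $j=0$ and positive for $j=1$.

As $\tau\to0$, we have $p_3\to\kappa$, $g\to2\kappa^2/(1-\kappa^2)$, and $p_2\to-b\kappa$. The block of $\mathbf G-\mathbf C$ on buses 2 and 3 therefore tends to
$$\begin{bmatrix}1+\dfrac{2\kappa^2}{1-\kappa^2}-\dfrac{b\kappa}\gamma&-1\\[2mm]-1&1-\dfrac\kappa\alpha\end{bmatrix}.$$
Its lower right entry is positive, and the Schur complement of that entry is
$$\frac{2\kappa^2}{1-\kappa^2}-\frac{b\kappa}\gamma-\frac\kappa{\alpha-\kappa}=-\kappa\,\Psi(\alpha,\gamma)>0 .$$
Fix $\tau$ so small that the block is positive definite and $p_2<0$.

*Step 2.* Release $v_1$. For a large integer $W$, set $g_{01}:=W$ and $p_1:=-WV(V-v_0)$. Then
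$$\frac{r_1}W=\frac{(v_1-V)(v_1+V-v_0)}{v_1}+\frac gW(v_1-v_2),$$
and $v_1+V-v_0>0$ on the band. At $1/W=0$, the system $(r_1/W,r_2,r_3)$ has exactly two zeros in $\mathcal B$, namely $(V,\xi_j,\ell_j)$. Both are interior and have nonsingular Jacobians.

By the implicit function theorem and compactness of $\mathcal B$, there are also exactly two zeros for all large $W$. They are interior and nonsingular, and they converge to $(V,\xi_j,\ell_j)$. Take $W$ so large that they satisfy $|v_2-\xi_j|<\Delta/12$, and that the principal minor of $\nabla^2E$ on buses 2 and 3 is still negative at the zero with $j=0$. This proves s1).

Since $|p_1|\le Wb\kappa\le4W/9$, the first diagonal entry of $\mathbf G-\mathbf C$ is at least $5W/9$. No other entry depends on $W$, so $\mathbf G\succ\mathbf C$ for large $W$. Fix such a $W$. The bounds $p_n\le G_{nn}/2$ follow from $|p_1|\le4W/9$, $p_2<0$, and $p_3<1/3$.

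*Step 3.* The function $\|\mathbf r\|_\infty$ has a positive minimum on the compact set of points of $\mathcal B$ with $|v_2-\xi_j|\ge\Delta/12$ for both $j$. This gives s2) for small $\eta_0$. The inverse function theorem at the two zeros gives s3), after decreasing $\eta_0$ if needed. ∎

*Proof of Lemma 4.* Hats denote quantities of the split network, bars denote averages over copies, and $(n,i)$ is the $i$th copy of bus $n$. Direct expansion gives
$$\hat{\mathbf x}^\top\hat{\mathbf G}\hat{\mathbf x}=\bar{\mathbf x}^\top\mathbf G\bar{\mathbf x}+\sum_n\frac{G_{nn}}{N_n}\sum_i(\hat x_{n,i}-\bar x_n)^2 .$$
Since $N_n\le KC_{nn}+1$, we have $\mathbf G\succeq\operatorname{dg}(\{N_n\})/K$. The right side is thus at least $\|\hat{\mathbf x}\|_2^2/K$, so $\hat\lambda\ge1/K$. Since $N_n>KC_{nn}$, we get $p_n^+/N_n\le\alpha/K\le\alpha\hat\lambda$, and likewise $p_n^-/N_n\le\gamma\hat\lambda$. Hence the split network is in $\mathcal I(\alpha,\gamma)$.

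Let $\psi_n(t):=G_{nn}t+p_n/t$, which is strictly increasing for $t\ge1$ because $p_n\le G_{nn}/2$. Then
$$N_n\hat r_{n,i}=\psi_n(\hat v_{n,i})-\psi_n(\bar v_n)+r_n(\bar{\mathbf v}).$$
The average $\bar v_n$ lies between the smallest and the largest $\hat v_{n,i}$. So $r_n(\bar{\mathbf v})$ lies between the smallest and the largest $N_n\hat r_{n,i}$, which proves the mismatch bound. The same formula shows that $\hat{\mathbf r}=\mathbf 0$ exactly when $\mathbf r(\bar{\mathbf v})=\mathbf 0$ and all copies of each bus have equal voltage. ∎

*Proof of Theorem 3.* We prove iii) first. Satisfiability is NP-complete for formulas in which each clause has three distinct variables and each variable occurs in at most four clauses [16]. Take such a formula.

*Construction.* Attach one switch to bus 0 for each of the two literals of every variable. Call its bus 2 its *port*. The switch is *off* if the port voltage is in $I_0$ and *on* if it is in $I_1$.

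Add a *test bus* $c$ for each clause and for each variable. It has a set of ports $\mathcal J_c$, a limit $t_c$, and a level $\Theta_c$:

- For a clause, $\mathcal J_c$ holds the ports of its three literals, $t_c:=1$, and $\Theta_c:=3\xi_0+\Delta/2$.
- For a variable, $\mathcal J_c$ holds the ports of its two literals, $t_c:=b$, and $\Theta_c:=\xi_0+\xi_1+\Delta/2$.

Join $c$ to bus 0 with conductance 1, and to each port in $\mathcal J_c$ with conductance $\eta:=\min\{1/24,\ \eta_0/4\}$. Set
$$p_c:=-t_c\big[t_c-v_0+\eta(|\mathcal J_c|t_c-\Theta_c)\big].$$
Since $\Theta_c/|\mathcal J_c|\in[1,b]$, we have $|p_c|\le b\kappa(1+3\eta)\le1/2$. If $X_c$ is the sum of the port voltages in $\mathcal J_c$, then
$$r_c=\varphi_c(v_c)-\eta(X_c-\Theta_c),\qquad\varphi_c(t):=t-v_0+\eta(|\mathcal J_c|t-\Theta_c)+\frac{p_c}t .\tag{15}$$
Here $\varphi_c(t_c)=0$, and $\varphi_c'\ge1/2$ on $[1,b]$. Each port meets at most five test buses. In the band, the total current it sends to them has magnitude at most $5\eta\kappa\le\eta_0/2$.

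*A small mismatch gives a satisfying assignment.* Suppose $\mathbf v\in\mathcal B$ has $\|\mathbf r(\mathbf v)\|_\infty\le\eta\Delta/5$. Each switch, taken in isolation, then has mismatch at most $\eta_0$. By s2), it is on or off.

At a clause bus, $v_c\ge1$ gives $\varphi_c(v_c)\ge0$, so $X_c-\Theta_c\ge-\Delta/5$ by (15). If its three switches were off, then $X_c-\Theta_c\le-\Delta/4$. Hence one of them is on.

At a variable bus, $v_c\le b$ gives $\varphi_c(v_c)\le0$, so $X_c-\Theta_c\le\Delta/5$. If both its switches were on, then $X_c-\Theta_c\ge\Delta/3$. Hence the literals that are on are consistent, and making them true satisfies the formula.

*A satisfying assignment gives an exact solution.* For each port $m$, let $j(m):=1$ if its literal is true and $j(m):=0$ otherwise. Consider the box in which each port voltage $x_m$ ranges over $I_{j(m)}$ and each test voltage $v_c$ ranges over $[1,b]$.

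On this box, $X_c-\Theta_c\ge\Delta/4$ for clauses and $X_c-\Theta_c\le-\Delta/3$ for variables. Also, $|\eta(X_c-\Theta_c)|\le3\eta\kappa\le\kappa/2$. The range $\varphi_c([1,b])$ contains $[0,\kappa/2]$ for clauses and $[-\kappa/2,0]$ for variables. Together with s3), this shows that
$$x_m\mapsto v_2^{(j(m))}\Big(-\eta\sum_{c:\,m\in\mathcal J_c}(x_m-v_c)\Big),\qquad v_c\mapsto\varphi_c^{-1}\big(\eta(X_c-\Theta_c)\big)$$
is a continuous map of the box into itself. By Brouwer's theorem, it has a fixed point. Completing each switch with the other two voltages from s3) gives a PF solution in $\mathcal B$.

*Membership in the class.* The lines of conductance $\eta$ add a positive semidefinite matrix to $\mathbf G$. Without them, $\mathbf G-\mathbf C$ is block diagonal. Its blocks are copies of the positive definite switch block and scalars that are at least $1/2$. Hence $\mathbf G\succeq\mathbf C+\mathbf I/K$ for an integer $K$ that does not depend on the formula. The bounds $p_n\le G_{nn}/2$ hold at every bus.

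Now apply Lemma 4. The numbers $N_n$ take finitely many values and are bounded by a constant $\bar N$. The split network has linear size, and its parameters come from a fixed finite set. Every bus of $\mathcal P$ has bounded degree; this is the sense of the degree bound in the theorem, since bus 0 feeds all switches and test buses. Claim iii) follows with $\varepsilon_0:=\eta\Delta/(5\bar N)$.

For ii), use the construction with one variable and no clauses. It has a solution with the first switch on and a solution with the second switch on. A solution in $\mathcal B$ that dominated both would have both switches on, which is impossible. Splitting preserves this property.

For i), attach $J$ switches to bus 0, add no test buses, and apply Lemma 4. The switches do not interact, so s1) gives exactly $2^J$ solutions in the band. Before splitting, $\nabla^2E$ has a negative eigenvalue at all but at most one of them. On states that are constant over copies, the energy of the split network equals the original energy. Those solutions are therefore not local minima after splitting either. ∎
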